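\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\eps}{\epsilon}
\newcommand{\dd}{\mathsf d}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}

\title{Metric-Entropy Limits for Nonlinear Dynamical Systems under Random Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Against worst-case inputs, describing a Lipschitz fading-memory system of memory length $T$ takes a number of bits exponential in $T$. We prove that for a Gaussian input, whatever its spectrum, a power of $\log T$ suffices. The reason is a dimension-free inequality: under a Gaussian measure, the metric entropy of the Lipschitz functionals is at most polynomial in that of the linear ones, with an exponent of optimal order. Recurrent neural networks (RNNs) also achieve a power of $\log T$. For white inputs, we determine the generalized dimension for arbitrary memory decay and show that RNNs attain it. Models with linear state updates need a number of states proportional to $T$.
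\end{abstract}

\section{Introduction}

A family of neural networks is optimal in the sense of Kolmogorov and Donoho if it approximates a class of objects with about as few bits as the metric entropy of the class permits \cite{EPGB}. Pan, Hutter, and B\"olcskei \cite{PHB} established this property for RNNs approximating Lipschitz fading-memory (LFM) systems with exponential or polynomial memory decay. Their error is a supremum over all inputs, and the resulting limit is severe. If $T$ past samples can each move the output by more than the tolerated error, then about $2^T$ bits or more are needed. The RNN that meets this limit is a shift register followed by an interpolated table.

Since Wiener \cite{Wiener}, nonlinear systems have commonly been probed with random inputs and judged by their mean error. This raises two questions. Is the exponential cost still present? And can recurrence do anything that a shift register cannot? We answer both.

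Our central result, Theorem \ref{th:main}, applies to every Gaussian vector and every norm. Suppose that the \emph{linear} functionals of norm at most one have standard deviation at most one and mean-square $\eps$-entropy $h$. Then the centered \emph{nonlinear} $1$-Lipschitz functionals have $30\eps$-entropy at most
\[
(h+\eps^{-1})^{C/\eps^2}.
\]
The order of the exponent is optimal. For LFM systems, this replaces $2^T$ by $(\eps^{-1}\log 2T)^{C/\eps^2}$, with no assumption on the spectrum of the input. RNNs achieve such a bound with exponent $C/\eps^4$.

For white inputs, we obtain matching bounds. At fixed accuracy, both the entropy and the RNN description length are of order $\log T$. As $\eps\to0$, RNNs are metric-entropy optimal for every weight sequence for which this notion is defined (Theorem \ref{th:opt}). Under memory decay $t^{-p}$, the generalized dimension drops from $1/p$ to $1/(p+1)$. The recurrence is essential here: a linear state needs dimension proportional to $T$, whatever the readout (Proposition \ref{pr:linear}).

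\textit{Related work.} Metric entropy entered system theory through Zames \cite{Zames}, and RNN optimality for linear systems is due to \cite{HGB}. Austin \cite{Austin}, building on Friedgut \cite{Friedgut}, showed that sup-norm Lipschitz functions on a cube are close in mean to functions of boundedly many coordinates. His theorem already gives entropy $O_\eps(\log T)$ for white inputs. He notes that it fails for binary inputs, and asks about non-product measures. For the Euclidean norm on $\R^n$, the Gaussian entropy of Lipschitz functions is $n^{\Theta(1/\eps^2)}$ for large $n$ \cite{BK}. Theorem \ref{th:main} replaces $n$ by $h$, which can be exponentially smaller. Functions whose gradients form a set of small entropy appear in nonlinear large deviations \cite{CD}, and sparsification of Gaussian suprema is studied in \cite{DNOS}. Lanthaler \cite{Lanthaler} proved a lower bound with exponent $1/(p+1)$ for Lipschitz operators on Hilbert spaces. Obstructions caused by long memory for linear or stable recurrences are found in \cite{LHEL,WLL,Song}. Tools taken from elsewhere are credited where they are used.

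\textit{Organization of the paper.} Section \ref{sec:setup} describes the setting. Section \ref{sec:gauss} bounds the entropy from above for Gaussian inputs, and Section \ref{sec:white} bounds it from below for white inputs. Section \ref{sec:rnn} constructs the RNNs, whose optimality is the subject of Section \ref{sec:opt}.

\textit{Notation.} Logarithms are to base $2$, and $\log^{(\kappa)}$ is the $\kappa$-fold iterate. The letter $C$ denotes universal constants that may change between occurrences. We write $|\cdot|$ for the Euclidean norm and for cardinality, $\|\cdot\|$ for $L^2$-norms, $\rho(u)=\max\{u,0\}$, and $\clip_{[a,b]}$ for the projection onto $[a,b]$. An \emph{$r$-bit number} is an element of $2^{-r}\mathbb Z\cap[-2^r,2^r]$.

\section{Problem setup}\label{sec:setup}

\subsection{LFM systems with random inputs}

We normalize input amplitudes to $[-\frac12,\frac12]$. A \emph{weight sequence} is a non-increasing sequence $w[0],w[1],\dots$ in $(0,1]$ that tends to zero. Put $\|x\|_w=\sup_{l\ge0}w[l]\,|x[-l]|$.

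\begin{definition}[{\cite[Sections 2.3 and 3]{PHB}}]
The class $\G(w)$ consists of the systems $(Gx)[t]=g(x[t+\cdot])$, where $g$ is a functional of $(x[-l])_{l\ge0}$ with $g(0)=0$ and $|g(x)-g(x')|\le\|x-x'\|_w$.
\end{definition}

We identify $G$ with $g$ and note that $|g|\le\frac12$. Throughout, $0<\eps\le\frac12$ and $\eps<w[0]$. The \emph{memory length} is
\[
T=T(\eps)=|\{l\ge0:w[l]>\eps\}|.
\]
Setting all samples at lags $l\ge T$ to zero gives a functional $g_T$ with $|g-g_T|\le\eps/2$.

\begin{definition}
A \emph{Gaussian input} is a process $x[t]=F_{\rm G}(\xi[t])-\frac12$, where $\xi$ is a stationary Gaussian process with mean zero and variance one, and $F_{\rm G}$ is the standard normal distribution function. The input is \emph{white} if the $\xi[t]$ are independent.
\end{definition}

The map $F_{\rm G}$ enforces the amplitude constraint and makes each sample uniform. The spectrum of $\xi$ is arbitrary. In particular, it may be band-limited, unbounded, or singular.

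RNNs start at time zero, so we let $x_+[t]=x[t]1_{\{t\ge0\}}$ and use the steady-state mean error
\[
\dd(G,G')=\limsup_{t\to\infty}\E\,|(Gx_+)[t]-(G'x_+)[t]|.
\]
On $\G(w)$, this pseudometric equals $\E|g(x)-g'(x)|$. We write $H(\eps)$ for the logarithm of the least number of $\dd$-balls of radius $\eps$, with arbitrary centers, that cover $\G(w)$.

\subsection{RNNs and optimality}

An RNN computes $(y[t],h[t])=\Phi(x[t],h[t-1])$ from $h[-1]=0$, where $\Phi$ is a layered ReLU network. We use the canonical decoder of \cite[Appendix A]{PHB}. It recovers a network with $M$ non-zero weights, all $r$-bit numbers, from at most $CM(r+\log M)$ bits. Let $L(\eps)$ be the least length of bitstrings with which this decoder approximates all of $\G(w)$ to within $\eps$. Counting bitstrings gives $L(\eps)\ge H(\eps)-1$.

Following \cite[Section 2.2]{PHB}, the class has \emph{order} $\kappa$, \emph{type} $\lambda$ (both positive integers), and \emph{generalized dimension} $\mathfrak d$ if
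\begin{equation}\label{eq:dim}
\mathfrak d=\limsup_{\eps\to0}\frac{\log^{(\kappa)}H(\eps)}{\log^\lambda(1/\eps)}\in(0,\infty).
\end{equation}
RNNs are \emph{metric-entropy optimal} if \eqref{eq:dim} remains true with $L$ in place of $H$.

\section{Metric entropy under Gaussian inputs}\label{sec:gauss}

We shall split a Gaussian vector into $B$ independent increments, with $B$ of order $\eps^{-2}$. As a function of one increment, a Lipschitz functional is close to a low-degree polynomial in a few linear forms. A product inequality then combines these $B$ descriptions without multiplying the error by $B$.

\subsection{Low-degree parts depend on few directions}

Equip $\R^n$ with the standard Gaussian measure. Write $F_{\le J}$ for the projection of $F$ onto the polynomials of degree at most $J$. For a subspace $E$, let $\E_E$ be the conditional expectation given the orthogonal projection onto $E$.

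\begin{lemma}\label{lm:few}
Let $\Lambda$ be a finite family of vectors of length at most $\varsigma$, and put $q=2+\log|\Lambda|$. Let $F$ be Lipschitz, and suppose that there are measurable functions $\alpha_v$ with
\[
\Big|\nabla F-\sum_{v\in\Lambda}\alpha_vv\Big|\le\eta,\qquad\sum_{v\in\Lambda}|\alpha_v|\le1\qquad\text{a.e.}
\]
For all integers $J,m\ge1$, there are $v_1,\dots,v_m\in\Lambda$ such that every subspace $E$ satisfies
\[
\|F_{\le J}-\E_EF_{\le J}\|\le\eta+2q^{J/2}\Big(\frac{\varsigma}{\sqrt m}+\max_i\dist(v_i,E)\Big).
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the projection onto degree at most $J-1$, so that $\nabla F_{\le J}=\Pi\nabla F$. Gaussian hypercontractivity gives $\|\Pi\alpha\|\le(q-1)^{J/2}\|\alpha\|_{L^{q/(q-1)}}$; see \cite[Chapters 9 and 11]{OD}. Since $|\alpha_v|\le1$, H\"older's inequality yields
\[
S:=\sum_v\|\Pi\alpha_v\|\le q^{J/2}\sum_v(\E|\alpha_v|)^{1-1/q}\le q^{J/2}|\Lambda|^{1/q}\le2q^{J/2}.
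\]
We now use Maurey's sampling argument \cite{Pisier}, assuming $S>0$ since the other case is immediate. Choose $v$ with probability $\|\Pi\alpha_v\|/S$ and form the vector field $Sv\,\Pi\alpha_v/\|\Pi\alpha_v\|$. Its mean is $\sum_vv\,\Pi\alpha_v$, and its norm is at most $S\varsigma$. Some average of $m$ such fields is therefore within $\eta+S\varsigma/\sqrt m$ of $\nabla F_{\le J}$.

The component of this average orthogonal to $E$ has norm at most $S\max_i\dist(v_i,E)$. The Gaussian Poincar\'e inequality along $E^\perp$ completes the proof.
\end{proof}

\subsection{Combining row and column descriptions}

Let $\Omega$ be a finite probability space, and let $g(\omega,\cdot)$ be a function on some other probability space, indexed by $\omega\in\Omega$. For a partition $\cP$ of $\Omega$, write $\E_\cP$ for conditional expectation in $\omega$. The error of the best $\nu$-bit description of $g$ is
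\[
e_g(\nu)=\min\{\|g-\E_\cP g\|^2:\log|\cP|\le\nu\},
\]
where the norm averages over $\omega$ as well. If the domain is a product $X\times Y$, we write $g_x$ for the row obtained by fixing $x$, and $g^y$ for the column obtained by fixing $y$.

\begin{lemma}\label{lm:product}
Let $|g|\le M$ on $\Omega\times X\times Y$. Let $A\ge1$ be an integer, let $M,\nu_1,\nu_2\ge1$ and $\beta\ge2$, and put $\Gamma=4800M^4A^7$. Then
\[
\sum_{c=0}^{A-1}e_g(\Gamma\beta^c\nu_1\nu_2)\le\sum_{a=0}^{A-1}\E_x\,e_{g_x}(\beta^a\nu_1)+\sum_{b=0}^{A-1}\E_y\,e_{g^y}(\beta^b\nu_2)+1.
\]
\end{lemma}

It matters that both sums on the right have coefficient one, since the lemma will be iterated. The first step of the proof is decorrelation by conditioning, as in \cite{Montanari,RT}. Sampling rows and columns is also a known device in the decoding of tensor codes \cite{GGR}.

\begin{proof}
Let $\cR_{a,x}$ and $\cC_{b,y}$ be partitions attaining $e_{g_x}(\beta^a\nu_1)$ and $e_{g^y}(\beta^b\nu_2)$. They can be chosen measurably, as $\Omega$ has finitely many partitions. Define $u_a$ and $v_b$ on $\Omega\times X\times Y$ by $(u_a)_x=\E_{\cR_{a,x}}g_x$ and $(v_b)^y=\E_{\cC_{b,y}}g^y$.

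\textit{Step 1: We construct successively finer partitions $\cP_0,\dots,\cP_{A-1}$ such that $\log|\cP_c|\le\Gamma\beta^c\nu_1\nu_2$ and}
\begin{equation}\label{eq:decor}
|\langle u_a-\E_{\cP_c}u_a,\ v_b-\E_{\cP_c}v_b\rangle|\le\frac1{4A^2}\qquad\text{whenever }a+b\le c.
\end{equation}
For fixed $(x,y)$, the variables $u_a$ and $v_b$ are bounded by $M$ and measurable with respect to $\cR_{a,x}$ and $\cC_{b,y}$, respectively. By the inequalities of Pinsker and Jensen, the left side of \eqref{eq:decor} is at most
\begin{equation}\label{eq:pinsker}
2M^2\big(\E_{x,y}I(\cR_{a,x};\cC_{b,y}\mid\cP_c)\big)^{1/2},
\end{equation}
where $I$ is conditional mutual information.

Let $\cP_{-1}$ be trivial and suppose that $\cP_{c-1}$ is given. Put $\theta=400M^4A^6$ and $N=\lceil\theta\beta^c\nu_2\rceil$. Independently for $i=1,\dots,N$, draw $x_i$ from $X$ and draw $a_i\in\{0,\dots,c\}$ with probabilities proportional to $\beta^{-a}$. These probabilities lie between $\beta^{-a}/2$ and $\beta^{-a}$. Let $\cP^{(i)}$ be the common refinement of $\cP_{c-1},\cR_{a_1,x_1},\dots,\cR_{a_i,x_i}$. The chain rule gives
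\[
\sum_{i=0}^{N-1}I(\cR_{a_{i+1},x_{i+1}};\cC_{b,y}\mid\cP^{(i)})\le\log|\cC_{b,y}|\le\beta^b\nu_2.
\]
Choose $i$ uniformly in $\{0,\dots,N-1\}$. For $a+b\le c$, the quantity $\E_{x,y}I(\cR_{a,x};\cC_{b,y}\mid\cP^{(i)})$ then has expectation at most $2\beta^{a+b}\nu_2/N\le2/\theta$. The increase $\log|\cP^{(i)}|-\log|\cP_{c-1}|$ has expectation at most $NA\nu_1\le2\theta A\beta^c\nu_1\nu_2$.

There are at most $A^2$ pairs $(a,b)$. By Markov's inequality, there is an outcome in which their information terms sum to at most $6A^2/\theta$ and the increase is at most $6\theta A\beta^c\nu_1\nu_2$. Take this $\cP^{(i)}$ as $\cP_c$. Then \eqref{eq:pinsker} implies \eqref{eq:decor}, and summing the increases gives $\log|\cP_c|\le12\theta A\beta^c\nu_1\nu_2$, as required.

\textit{Step 2: We compare the martingale increments of $g$, $u_a$, and $v_b$.}
Let $\cP_A$ be the partition into points. The operators $D_c=\E_{\cP_{c+1}}-\E_{\cP_c}$, $0\le c<A$, are mutually orthogonal projections. If $a+b=c$, then \eqref{eq:decor} at $c$ and $c+1$ shows that $|\langle D_cu_a,D_cv_b\rangle|\le1/(2A^2)$. The identity
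\[
\|f-u\|^2+\|f-v\|^2=\|f\|^2+\|f-u-v\|^2-2\langle u,v\rangle
\]
therefore gives
\[
\|D_{a+b}\,g\|^2\le\|D_{a+b}(g-u_a)\|^2+\|D_{a+b}(g-v_b)\|^2+A^{-2}.
\]
Sum over all pairs with $a+b<A$. The left side becomes
\[
\sum_{c<A}(c+1)\|D_cg\|^2=\sum_{c<A}\|g-\E_{\cP_c}g\|^2.
\]
By Bessel's inequality, the right side is at most $\sum_a\|g-u_a\|^2+\sum_b\|g-v_b\|^2+1$.
\end{proof}

\subsection{From linear to nonlinear functionals}

\begin{theorem}\label{th:main}
Let $0<\eps\le\sigma/2$. Suppose that $K\subset\R^n$ lies in the centered ball of radius $\sigma$ and is covered by $2^h$ balls of radius $\eps$. Let $\Omega$ be a set of Lipschitz functions $f$ on Gaussian space with $\E f=0$ and $\nabla f\in K$ a.e. If $\|f-f'\|>30\eps$ for all distinct $f,f'\in\Omega$, then
\[
\log|\Omega|\le(h+\sigma/\eps)^{C\sigma^2/\eps^2}.
\]
\end{theorem}

\begin{proof}
By scaling, take $\eps=1$. We may assume that $\Omega$ is finite, and give it the uniform distribution. Put $B=\lceil\sigma^2\rceil\ge4$ and $R=h+B$. Let $\Lambda$ consist of $0$ and the centers of the covering, which we may take to have length at most $\sigma$.

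\textit{Step 1: Splitting.} Let $\tilde f=\clip_{[-B,B]}f$, so that $\nabla\tilde f\in K\cup\{0\}$ a.e. Gaussian concentration gives $\E f^4\le16\sigma^4$, whence $\|f-\tilde f\|^2\le\E f^4/B^2\le16$. Take independent standard Gaussian vectors $\zeta_0,\dots,\zeta_B$, and define
\[
Z=\frac{\zeta_0+\dots+\zeta_B}{\sqrt{B+1}},\qquad g(f,\zeta_1,\dots,\zeta_B)=\E_{\zeta_0}\tilde f(Z).
\]
Then $|g|\le B$. The Poincar\'e inequality in $\zeta_0$ gives $\|\tilde f(Z)-g(f,\cdot)\|\le1$, so
\begin{equation}\label{eq:five}
\|f(Z)-g(f,\cdot)\|\le5.
\end{equation}

\textit{Step 2: One increment.} Fix all but one of $\zeta_1,\dots,\zeta_B$, and call the resulting section $\varphi(f,\zeta)$. With $\tau=\sqrt{2/(B+1)}$ and a fixed vector $y$, we have
\[
\varphi(f,\zeta)=(UF)(\zeta):=\E_{\zeta_0}F\Big(\frac{\zeta+\zeta_0}{\sqrt2}\Big),\qquad F(u)=\tilde f(y+\tau u).
\]
The operator $U$ multiplies the Hermite component of degree $j$ by $2^{-j/2}$. As $F$ is $\sqrt2$-Lipschitz, $\|UF-UF_{\le J}\|\le2^{-J/2}$ for every $J\ge1$.

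The gradient of $F$ is within $\tau$ of the set $\tau\Lambda$. Apply Lemma \ref{lm:few} to this set, with indicator functions $\alpha_v$ and with $\eta=\tau$, $\varsigma=\sqrt2$, $q\le R$, and $m=\lceil8BR^J\rceil$. It provides a subspace $E$, spanned by $m$ elements of $\Lambda$, such that $\|F_{\le J}-\E_EF_{\le J}\|\le3/\sqrt B$.

Now $U\E_EF_{\le J}$ is a polynomial on $E$ of degree at most $J$ and norm at most $B$. For each possible $E$, take a $B^{-1/2}$-net of these polynomials. The union of the nets does not depend on $f$, and the logarithm of its size is at most
\[
m(h+1)+(m+1)^J\log(3B^{3/2})\le R^{8J^2}.
\]
It approximates every $\varphi(f,\cdot)$ to within $4/\sqrt B+2^{-J/2}$. Partitioning $\Omega$ according to the nearest element shows that $e_\varphi(R^{8J^2})\le32/B+2^{1-J}$. With $\beta=R^8$ and $J=\lfloor\sqrt{a+1}\rfloor$, we obtain
\begin{equation}\label{eq:leaf}
\sum_{a=0}^{B-1}e_\varphi(\beta^{a+1})\le32+\sum_{J\ge1}(2J+1)2^{1-J}=42.
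\end{equation}

\textit{Step 3: All increments.} Let $\Gamma=4800B^{11}$. We claim that every section $\varphi$ obtained by fixing $\zeta_{i+1},\dots,\zeta_B$ satisfies
\[
\sum_{c=0}^{B-1}e_\varphi(\beta^{c+i}\Gamma^{i-1})\le43\,i.
\]
For $i=1$, this follows from \eqref{eq:leaf}. For the induction step, apply Lemma \ref{lm:product} with $A=M=B$, $x=(\zeta_1,\dots,\zeta_{i-1})$, and $y=\zeta_i$. Use \eqref{eq:leaf} for the rows and the induction hypothesis for the columns.

At $i=B$, a sum of $B$ non-increasing terms is at most $43B$. Hence $e_g(\beta^{2B}\Gamma^B)\le43$. In a partition attaining this error, at least half of the functions $g(f,\cdot)$ are within $\sqrt{86}$ of the mean of their cell. By \eqref{eq:five}, two such functions in one cell would give $\|f-f'\|\le2(5+\sqrt{86})<30$. Thus
\[
\log|\Omega|\le1+\beta^{2B}\Gamma^B\le R^{CB}.
\]
Since $R\le(h+\sigma)^3$ and $B\le2\sigma^2$, the theorem follows.
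\end{proof}

\begin{remark}
Let $X=VZ$ be a Gaussian vector in a normed space. The gradients of $z\mapsto g(Vz)$, for $1$-Lipschitz $g$, lie in the image $K$ of the dual unit ball under $V^*$. This set is isometric to the class of linear functionals of norm at most one under the mean-square metric, which gives the statement in the introduction.

When $K$ is the Euclidean unit ball, $h\le n\log(3/\eps)$, while the entropy is at least $n^{c/\eps^2}$ for fixed small $\eps$ and large $n$, with $c>0$ universal \cite{BK}. So the exponent in Theorem \ref{th:main} is optimal up to its constant.
\end{remark}

\begin{corollary}\label{co:gauss}
For every weight sequence and every Gaussian input,
\[
H(33\eps)\le\big(\eps^{-1}\log2T(\eps)\big)^{C/\eps^2}.
\]
\end{corollary}

\begin{proof}
Write $\xi[-l]=\langle v_l,z\rangle$ for $l<T$, with unit vectors $v_l$ and $z$ standard Gaussian. Then $f(z)=g_T(x)$ satisfies $|f(z)-f(z')|\le\max_l|\langle v_l,z-z'\rangle|$. Hence $\nabla f$ lies in $K=\operatorname{conv}\{\pm v_l\}$. By Maurey's argument, $(2T)^{\lceil1/\eps^2\rceil}$ balls of radius $\eps$ cover $K$.

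Take a subset of $\G(w)$ with pairwise distances greater than $33\eps$. Sort it into at most $2/\eps$ groups, in each of which $\E f$ varies by at most $\eps$. Theorem \ref{th:main}, with $\sigma=1$, applies to the centered functions in each group. A maximal such subset is a $33\eps$-covering.
\end{proof}

\section{Metric entropy under white inputs}\label{sec:white}

For white inputs, the entropy is governed by $\log T$ and by the two quantities
\[
k=k(\eps)=|\{l\ge0:w[l]>(l+1)\eps\}|,\qquad Q=Q(\eps)=\prod_{l<k}\Big\lceil\frac{w[l]}{k\eps}\Big\rceil.
\]
Monotonicity of $w$ gives
\begin{equation}\label{eq:k}
1\le k<1/\eps,\qquad w[k-1]>k\eps,\qquad w[k]\le(k+1)\eps,\qquad2^k\le Q\le(2/\eps)^{1/\eps}.
\end{equation}
We prove the lower bounds here. The upper bounds will come from the RNNs of Section \ref{sec:rnn}.

\begin{lemma}\label{lm:lower}
Let the input be white. If positive integers $n_l$ satisfy $\sum_l(n_l-1)/w[l]\le1/\eps$, then $H(\eps/100)\ge\frac18\prod_ln_l-1$. Moreover,
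\[
H(\eps/100)\ge\max\{Q/8-1,\ \log T\}.
\]
\end{lemma}

\begin{proof}
Divide the range of $x[-l]$ into $n_l$ equal intervals, giving $N=\prod_ln_l$ cells. Let $\psi(x)$ be the smaller of $\eps/8$ and the $\|\cdot\|_w$-distance from $x$ to the walls between cells. Multiplying $\psi$ by one sign per cell gives a $1$-Lipschitz functional, because a segment joining two cells meets a wall. In each cell, $\psi=\eps/8$ on a fraction at least
\[
1-\sum_{l:\,n_l\ge2}\frac{n_l\eps}{4w[l]}\ge\frac12.
\]
By the Gilbert--Varshamov bound, there are at least $e^{N/8}$ sign patterns at mutual Hamming distance at least $N/4$. Their functionals are at distance at least $\eps/32$. At least half of them have the same value at $0$, and subtracting this value puts them in $\G(w)$. This proves the first claim.

The choice $n_l=\lceil w[l]/(k\eps)\rceil$ for $l<k$, and $n_l=1$ otherwise, gives the bound involving $Q$. Finally, the $T$ functionals $\eps x[-l]$, $l<T$, belong to $\G(w)$ and are at mutual distance $\eps/3$.
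\end{proof}

\section{Approximation through RNNs}\label{sec:rnn}

\subsection{Networks that read few input digits}

Let $d_{l,j}$ be the $j$-th binary digit of $x[-l]+\frac12$.

\begin{definition}
A \emph{digit network} with parameters $(s,\Delta,r)$ is a ReLU network with values in $[-1,1]$, depth at most $\Delta$, and at most $s$ non-zero weights, all $r$-bit numbers. Its inputs are at most $s$ of the digits $d_{l,j}$ with $l<T(\eps)$ and $2^j\le s$.
\end{definition}

\begin{lemma}\label{lm:digit}
For every $g\in\G(w)$, there is a digit network $\Psi$ with $\E|g-\Psi|\le C\eps$ whose parameters obey the following bounds.
\begin{enumerate}
\item[(i)] For a Gaussian input, $s,\Delta,r\le(\eps^{-1}\log2T)^{C/\eps^4}$.
\item[(ii)] For a white input, $s\le\eps^{-C}(k+2)^{Ck}Q$, $\Delta\le C$, and $r\le\eps^{-C}$.
\item[(iii)] For a white input and $w[t]=a(1+t)^{-p}$, we have $\Delta\le C$ and $\log s,\,r\le C_p\,\eps^{-1/(p+1)}$, where $C_p$ depends on $p$ only.
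\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

\subsection{Long delays with four states}

The digits read by $\Psi$ may lie almost $T$ steps in the past, and a shift register would need $T$ weights to supply them. We store them instead in the base-four expansion of a real number, the encoding used for stacks by Siegelmann and Sontag \cite{SS}. Continuous inputs occasionally produce invalid digits, so we clear the registers periodically.

\begin{lemma}\label{lm:delay}
For every $\ell\ge1$, there is an RNN with four states and at most $C$ weights, all $C\log(2\ell)$-bit numbers, with the following property. Let its input $u$ take values in $[0,1]$. If $t\ge2\ell$ and $u[t-2\ell],\dots,u[t]\in\{0,1\}$, then its output at time $t$ is $u[t-\ell]$.
\end{lemma}

\begin{proof}
The state consists of a counter $n$, a scale $\mu$, a write register $A$, and a read register $B$. With primes marking the new state, and $y$ the output, set
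\begin{align*}
\pi&=\rho(1-n), & n'&=n+1-\ell\,\rho(n+2-\ell),\\
\mu'&=\max\{\pi,\mu/4\}, & A'&=\rho(A-2\pi)+\min\{u,\mu'\},\\
W&=\rho(A-2+2\pi)+\rho(B-2\pi), & y&=\clip_{[0,1]}(2W-1),\\
B'&=\clip_{[0,2]}(4W-4y).
\end{align*}
These formulas define a ReLU network of constant size.

At time $t$, we have $n=t\bmod\ell$, $\pi=1_{\{n=0\}}$, and $\mu'=4^{-n}$. Both registers stay in $[0,2]$ for every input. Hence, at the start of each block of $\ell$ steps, $A$ is copied to $W$ and the old contents of both registers are discarded.

If a block consists of bits $u_0,\dots,u_{\ell-1}$, it ends with $A=\sum_iu_i4^{-i}$. Such a sum is at least $1$ if $u_0=1$ and at most $1/3$ otherwise. So $y$ reads its leading digit, and the update of $B$ removes that digit. During the next block, the outputs are therefore $u_0,\dots,u_{\ell-1}$.
\end{proof}

\begin{theorem}\label{th:rnn}
For every weight sequence and every Gaussian input,
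\[
L(C\eps)\le(\eps^{-1}\log2T)^{C/\eps^4}.
\]
If the input is white, then
\begin{equation}\label{eq:upper}
L(C\eps)\le\eps^{-C}(k+2)^{Ck}\,Q\,\log2T\le\eps^{-C/\eps}\log2T.
\end{equation}
If, in addition, $w[t]=a(1+t)^{-p}$, then $\log L(\eps)=O(\eps^{-1/(p+1)})$.
\end{theorem}

\begin{proof}
Take $\Psi$ from Lemma \ref{lm:digit}, and let $\delta$ be the largest power of two not exceeding $\eps/(3Ts)$. For $2^j\le s$, define
\[
u_j(x)=\sum_{i=1}^{2^j-1}(-1)^{i+1}\clip_{[0,1]}\Big(\frac{x+1/2-i2^{-j}}{\delta}\Big).
\]
These functions take values in $[0,1]$ and together need $O(s)$ weights. Outside a set of measure at most $s\delta$, all of them equal the corresponding digits of $x+\frac12$.

For each input $d_{l,j}$ of $\Psi$, pass $u_j(x[t])$ through the delay of Lemma \ref{lm:delay} with $\ell=l$, or use it directly if $l=0$. Feed the results to $\Psi$, and carry the new states through its layers by identity maps. For $t\ge2T$, a union bound shows that all inputs of $\Psi$ are correct except with probability $(2T+1)s\delta\le\eps$. This step uses only the uniform distribution of each sample. The resulting RNN is thus within $C\eps$ of $G$.

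It has $O(s\Delta)$ weights, and is described by at most $Cs\Delta\,(r+\log(s\Delta T/\eps))$ bits. Inserting the bounds of Lemma \ref{lm:digit} and \eqref{eq:k} gives the three claims.
\end{proof}

\section{Metric-entropy-optimal approximation}\label{sec:opt}

In this section, the input is white.

\subsection{RNNs are optimal for arbitrary weight sequences}

\begin{theorem}\label{th:opt}
Suppose that $(\G(w),\dd)$ has order $\kappa$ and type $\lambda$. Then its generalized dimension is
\[
\mathfrak d=\limsup_{\eps\to0}\frac{\log^{(\kappa)}\big(Q(\eps)+\log T(\eps)\big)}{\log^\lambda(1/\eps)},
\]
and RNNs are metric-entropy optimal. For $w[t]=a(1+t)^{-p}$, both $\log H(\eps)$ and $\log L(\eps)$ are $\Theta(\eps^{-1/(p+1)})$.
\end{theorem}

\begin{proof}
Put $Z=Q+\log T$. Lemma \ref{lm:lower} gives $Z\le9(H(\eps/100)+1)$, and $H\le L+1$. Multiplying $\eps$ by a constant does not affect the upper limit in \eqref{eq:dim}. So the first two assertions follow once we show that
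\begin{equation}\label{eq:goal}
\log^{(\kappa)}L(C\eps)\le\log^{(\kappa)}Z+o\big(\log^\lambda(1/\eps)\big).
\end{equation}
Note that $k(\eps)\to\infty$, because all weights are positive, and hence $Z\to\infty$.

By \eqref{eq:k} and \eqref{eq:upper}, $\log L(C\eps)\le C\log(1/\eps)\log Z$. This gives \eqref{eq:goal} when $\kappa\ge2$.

Let $\kappa=1$. Apply Lemma \ref{lm:lower} at accuracy $\eps^2$, with $n_l=\lceil1/\eps\rceil$ for $l<k(\eps)$ and $n_l=1$ otherwise. This choice is admissible by \eqref{eq:k}, and yields
\[
k(\eps)\log(1/\eps)\le\log H(\eps^2/100)+C=O\big(\log^\lambda(1/\eps)\big).
\]
Thus $\lambda\ge2$ and $k=O(\log^{\lambda-1}(1/\eps))$. For small $\eps$, it follows that $w[k]\le(k+1)\eps\le\sqrt\eps$, that is, $T(\sqrt\eps)\le k(\eps)$. So $T$ is also polylogarithmic in $1/\eps$. Every factor other than $Q$ in the first bound of \eqref{eq:upper} therefore has logarithm $o(\log^\lambda(1/\eps))$, which proves \eqref{eq:goal}.

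For polynomial weights, $k=\Theta(\eps^{-1/(p+1)})$. The last assertion follows from $Q\ge2^k$, Lemma \ref{lm:lower}, and Theorem \ref{th:rnn}.
\end{proof}

\subsection{Linear state updates do not suffice}

The next result covers the shift register of \cite{PHB}, as well as every linear state-space model followed by a static nonlinear readout.

\begin{proposition}\label{pr:linear}
Let $h[t]=Ah[t-1]+bx[t]\in\R^n$ and $y[t]=\Psi(x[t],h[t-1])$, with $\Psi$ measurable. If $\ell\ge1$ and $n\le\ell/2$, then this model is at distance at least $2^{-13}w[\ell]$ from the LFM system $(Gx)[t]=w[\ell]\,x[t-\ell]$.
\end{proposition}

\begin{proof}
Fix $t\ge\ell$, and let $X=(x[t-\ell+1],\dots,x[t])$. Let $\hat X$ be the vector $(y[t+1],\dots,y[t+\ell])/w[\ell]$, clipped to $[-\frac12,\frac12]^\ell$. Condition on all samples outside $X$. Then $\hat X$ is a function of $h[t]$, and hence of the orthogonal projection of $X$ onto a subspace of dimension $n'\le\ell/2$.

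The volume of the projected cube is the sum of the absolute values of the maximal minors of a matrix with orthonormal rows. By the Cauchy--Binet formula and the Cauchy--Schwarz inequality, it is at most $2^{\ell/2}$. Put $c=2^{-12}$ and $d=\ell-n'$. On each fiber of the projection, the event $|X-\hat X|^2\le c\ell$ is contained in a $d$-dimensional ball of radius $\sqrt{c\ell}$. Its probability is thus at most
\[
2^{\ell/2}(2\pi ec\ell/d)^{d/2}\le(16\pi ec)^{\ell/4}<\tfrac12.
\]
Hence $\E\sum_i|X_i-\hat X_i|\ge\E|X-\hat X|^2\ge2^{-13}\ell$. Letting $t\to\infty$ completes the proof.
\end{proof}

For example, let $w[t]=e^{-t/\tau}$, fix a small accuracy, and let $\tau\to\infty$. The worst-case entropy is $2^{\Theta(\tau)}$ by \cite[Section 3]{PHB}. Under white input, linear state updates need $\Omega(\tau)$ states. Both $H$ and $L$ are $\Theta(\log\tau)$.

\subsection{Identification from one trajectory}

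\begin{corollary}
Given the input record and $n$ consecutive outputs of an unknown $G\in\G(w)$, for some $n\le\eps^{-C/\eps}\log2T$, one can select an RNN that is within $C\eps$ of $G$ with probability at least $3/4$.
\end{corollary}

\begin{proof}
Let $\mathcal N$ be the set of digit networks with the parameters of Lemma \ref{lm:digit}(ii). Then $\log|\mathcal N|\le Cs(r+\log sT)$. Let $\Psi_0\in\mathcal N$ be within $C\eps$ of $g$, and let $\hat\Psi\in\mathcal N$ minimize the empirical mean absolute error. By Markov's inequality and the triangle inequality, the empirical mean of $|\hat\Psi-\Psi_0|$ is at most $C\eps$ with probability at least $7/8$.

For fixed $\Psi$, the value of $|\Psi-\Psi_0|$ at one time involves at most $2s$ samples, and so shares a sample with fewer than $4s^2$ other times. The times can therefore be split into $4s^2$ classes of independent terms. Hoeffding's inequality for such sums \cite{Janson} shows that the true mean exceeds the empirical mean by $\eps$ with probability at most $\exp(-n\eps^2/(8s^2))$. Take $n=\lceil8s^2\eps^{-2}\ln(8|\mathcal N|)\rceil$ and apply a union bound. Finally, realize $\hat\Psi$ by an RNN as in Theorem \ref{th:rnn}.
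\end{proof}

\section{Conclusion}

Under Gaussian inputs, passing from linear to Lipschitz systems raises the entropy only polynomially at fixed accuracy. This removes the exponential cost of long memory for every input spectrum. Table \ref{tb} compares white inputs with the worst case, for which the entries follow from \cite[Sections 3 and 4]{PHB}. The entries for white inputs follow from Theorem \ref{th:opt}, since $\log Q\sim\log^2(1/\eps)/(2b\log e)$ in the first row and $\log Q=\eps^{-1+o(1)}$ in the last.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
$w[t]$ & Worst-case input & White input\\\hline
$ae^{-bt}$ & $(1,\,2,\,\frac1{2b\log e})$ & $(1,\,2,\,\frac1{2b\log e})$\\
$a(1+t)^{-p}$ & $(2,\,1,\,\frac1p)$ & $(2,\,1,\,\frac1{p+1})$\\
$\log^{-p}(2+t)$ & $(3,\,1,\,\frac1p)$ & $(2,\,1,\,1)$\\\hline
\end{tabular}
\caption{Order, type, and generalized dimension $(\kappa,\lambda,\mathfrak d)$ of $\G(w)$.}\label{tb}
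\end{table}

Two questions about correlated inputs remain open. We do not know whether the RNN exponent $\eps^{-4}$ can be lowered to $\eps^{-2}$. And although Theorem \ref{th:main} is sharp, stationarity might allow a smaller exponent in Corollary \ref{co:gauss}. We also note that, as in \cite{PHB}, we count the bits that describe the network and let its state be exact. The registers of Lemma \ref{lm:delay} hold a number of digits proportional to the delay.

\appendix
\section{Proof of Lemma \ref{lm:digit}}\label{app}

\subsection{Gaussian inputs}

Call a number \emph{moderate} if its absolute value is at most $(\eps^{-1}\log2T)^{C/\eps^4}$. Take $f$ and $v_l$ from the proof of Corollary \ref{co:gauss}, and write $\nabla f=\sum_l\alpha_lv_l$ measurably, with $\sum_l|\alpha_l|\le1$. Put
\[
J=\lceil\eps^{-2}\rceil,\qquad S=2(2+\log T)^{J/2},\qquad m=\lceil S^2/\eps^2\rceil.
\]
As $|\nabla f|\le1$, we have $\|f-f_{\le J}\|\le\eps$.

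Lemma \ref{lm:few} selects lags $l_1,\dots,l_m$. Let $V$ be the matrix with rows $v_{l_i}$, and let $E$ be spanned by its right singular vectors with singular value at least $\eps/S$. Then $\dist(v_{l_i},E)\le\eps/S$. So the polynomial $P=\E_Ef_{\le J}$ satisfies $\|f-P\|\le3\eps$ and $\|P\|\le\frac12$.

The coordinates of $z$ along these singular vectors are linear combinations of the $\xi[-l_i]$ with coefficients bounded by $S/\eps$. Expanding $P$ in Hermite polynomials of these coordinates, we see that it is a polynomial of degree at most $J$ in the $\xi[-l_i]$. Its coefficients and its number of monomials are moderate.

With probability at least $1-\eps$, every $x[-l_i]+\frac12$ is at distance at least $\eps/(2m)$ from $\{0,1\}$. At distance at least $\eps/(4m)$ from $\{0,1\}$, the function $F_{\rm G}^{-1}$ and its derivative are bounded by $Cm/\eps$. On this event, the first $j$ digits of the selected samples therefore determine $P$ to within $\eps$, for some $j$ with $2^j$ moderate.

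Using a table for $F_{\rm G}^{-1}$ and fixed-point arithmetic, a Boolean circuit of moderate size evaluates $P$ to within $2\eps$ from these digits. Its gates are realized by $\rho(u+u'-1)$ and $1-u$, and arranging them in layers at most squares the size. Convert the output bits to a real number and clip it to $[-1,1]$. The exceptional event contributes at most $2\eps$ to the mean error. This proves (i).

\subsection{White inputs}

\textit{Reduction to Boolean functions.} We pass to binary digits as in \cite{BKKKL}. The Lipschitz condition gives $\sum_{l<T}|\partial_lg_T|/w[l]\le1$ a.e. Let $F$ be the conditional expectation of $g_T$ given the digits $d_{l,j}$ with $l<T$ and $j\le\lceil\log(w[l]/\eps)\rceil$. These digits are independent fair bits, and $|F-g|\le2\eps$.

For a function $\varphi$ of the digits, let $I_{l,j}(\varphi)$ be its mean absolute change when $d_{l,j}$ is flipped. Put
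\[
V(\varphi)=\sum_{l,j}\frac{2^{j/2}}{w[l]}\,I_{l,j}(\varphi).
\]
A flip moves $x[-l]$ within a dyadic interval of length $2^{1-j}$. Hence $I_{l,j}(F)\le2^{1-j}\,\E|\partial_lg_T|$, and $V(F)\le\sum_{j\ge1}2^{1-j/2}<5$.

Let $\eta\in(\eps/2,\eps]$ be a power of two, and let $F_\theta=\eta\lfloor F/\eta+\theta\rfloor$. The average of $V(F_\theta)$ over $\theta\in[0,1)$ equals $V(F)$, so we can fix $\theta$ with $V(F_\theta)\le5$. Write $F_\theta=c_0+\eta\sum_if_i$, where $c_0\in\eta\mathbb Z$ and the $f_i$ are the indicators of at most $3/\eps$ nested level sets. Then
\begin{equation}\label{eq:coarea}
\eta\sum_iV(f_i)=V(F_\theta)\le5.
\end{equation}

\textit{From Fourier coefficients to networks.} Let $f$ be a $\{0,1\}$-valued function of fair bits, with Fourier--Walsh coefficients $\hat f(S)$. Recall that $\sum_{S\ni(l,j)}\hat f(S)^2=I_{l,j}(f)/4$. Given a family $\cS$ of sets, keep the terms indexed by $\cS$, round their coefficients with total error at most $1/8$, and apply $u\mapsto\clip_{[0,1]}(2u-\frac12)$. By Chebyshev's inequality, the result differs from $f$ with probability at most
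\begin{equation}\label{eq:round}
64\sum_{S\notin\cS}\hat f(S)^2.
\end{equation}
If all sets in $\cS$ have at most $D$ elements, this function is a ReLU network of constant depth. It has $O((|\cS|+1)D^2)$ weights, each with $O(\log((|\cS|+2)D))$ bits.

\textit{Proof of (ii).} Put $\mathrm{I}(f)=\sum_S|S|\hat f(S)^2$. Kelman, Kindler, Lifshitz, Minzer, and Safra \cite[Theorem 1.3]{KKLMS} proved that every $\{0,1\}$-valued $f$ and every integer $D\ge1$ satisfy
\[
\sum_{|S|\le D}\hat f(S)^2\log\frac1{\hat f(S)^2}\le C\sum_{|S|\le D}|S|\log(|S|+1)\hat f(S)^2+C\,\mathrm{I}(f).
\]
Take $D=k+1$ and $\cS=\{S:|S|\le D,\ \hat f(S)^2\ge(D+1)^{-D}\}$. Then $|\cS|\le(D+1)^D$, and Markov's inequality bounds \eqref{eq:round} by $C\,\mathrm{I}(f)/D$.

Fix an assignment $\alpha$ of the digits with $l<k$, and apply this construction to each restricted function $f_{i,\alpha}$. The remaining digits have $w[l]\le w[k]\le D\eps$. By \eqref{eq:coarea}, the total mean error is at most
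\[
\frac{C\eta}{D}\sum_i\E_\alpha\mathrm{I}(f_{i,\alpha})\le\frac{Cw[k]}{D}\,\eta\sum_iV(f_i)\le C\eps.
\]
There are at most $\prod_{l<k}(2w[l]/\eps)\le(2k)^kQ$ assignments. To select the correct one, subtract from each subnetwork's output the Hamming distance between $\alpha$ and the actual digits, and apply $\rho$. Sum the results with weight $\eta$, add $c_0$, and clip to $[-1,1]$. This network has the parameters stated in (ii).

\textit{Proof of (iii).} Assign to a set $S$ of digits the cost $\sum_{(l,j)\in S}2^{j/2}/w[l]$, and let $\cS$ consist of the sets of cost at most $1/\eps$. Use this family for every $f_i$, without fixing any digits. By \eqref{eq:coarea}, \eqref{eq:round}, and Markov's inequality, the total mean error is at most $C\eps$. Each $S\in\cS$ has at most $1/\eps$ elements. For every $\vartheta>0$,
\[
\ln|\cS|\le\frac\vartheta\eps+\sum_{j\ge1}\sum_{l\ge0}e^{-\vartheta2^{j/2}(1+l)^p}\le\frac\vartheta\eps+C_p\,\vartheta^{-1/p}.
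\]
Choosing $\vartheta=\eps^{p/(p+1)}$ proves (iii). \qed

\begin{thebibliography}{99}\small
\bibitem{Austin} T. Austin, On the failure of concentration for the $\ell_\infty$-ball, \emph{Israel J. Math.} 211 (2016).
\bibitem{BK} P. Bizeul and B. Klartag, Entropy and learning of Lipschitz functions under log-concave measures, arXiv:2509.10355.
\bibitem{BKKKL} J. Bourgain, J. Kahn, G. Kalai, Y. Katznelson, and N. Linial, The influence of variables in product spaces, \emph{Israel J. Math.} 77 (1992).
\bibitem{CD} S. Chatterjee and A. Dembo, Nonlinear large deviations, \emph{Adv. Math.} 299 (2016).
\bibitem{DNOS} A. De, S. Nadimpalli, R. O'Donnell, and R. Servedio, Sparsifying suprema of Gaussian processes, preprint, 2024.
\bibitem{EPGB} D. Elbr\"achter, D. Perekrestenko, P. Grohs, and H. B\"olcskei, Deep neural network approximation theory, \emph{IEEE Trans. Inf. Theory} 67 (2021).
\bibitem{Friedgut} E. Friedgut, Boolean functions with low average sensitivity depend on few coordinates, \emph{Combinatorica} 18 (1998).
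\bibitem{GGR} P. Gopalan, V. Guruswami, and P. Raghavendra, List decoding tensor products and interleaved codes, \emph{SIAM J. Comput.} 40 (2011).
\bibitem{HGB} C. Hutter, R. G\"ul, and H. B\"olcskei, Metric entropy limits on recurrent neural network learning of linear dynamical systems, arXiv:2105.02556.
\bibitem{Janson} S. Janson, Large deviations for sums of partly dependent random variables, \emph{Random Structures Algorithms} 24 (2004).
\bibitem{KKLMS} E. Kelman, G. Kindler, N. Lifshitz, D. Minzer, and M. Safra, Towards a proof of the Fourier--entropy conjecture?, \emph{Geom. Funct. Anal.} 30 (2020); arXiv:1911.10579.
\bibitem{Lanthaler} S. Lanthaler, Operator learning of Lipschitz operators: An information-theoretic perspective, arXiv:2406.18794.
\bibitem{LHEL} Z. Li, J. Han, W. E, and Q. Li, On the curse of memory in recurrent neural networks: Approximation and optimization analysis, \emph{ICLR}, 2021.
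\bibitem{Montanari} A. Montanari, Estimating random variables from random sparse observations, \emph{Eur. Trans. Telecommun.} 19 (2008).
\bibitem{OD} R. O'Donnell, \emph{Analysis of Boolean Functions}, Cambridge University Press, 2014.
\bibitem{PHB} Y. Pan, C. Hutter, and H. B\"olcskei, Metric-entropy limits on the approximation of nonlinear dynamical systems, arXiv:2407.01250.
\bibitem{Pisier} G. Pisier, Remarques sur un r\'esultat non publi\'e de B. Maurey, \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--81.
\bibitem{RT} P. Raghavendra and N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, \emph{SODA}, 2012.
\bibitem{SS} H. Siegelmann and E. Sontag, On the computational power of neural nets, \emph{J. Comput. System Sci.} 50 (1995).
\bibitem{Song} Y. Song, The cost of long memory: State, context, and stability complexity in sequence models, arXiv:2610.08816.
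\bibitem{WLL} S. Wang, Z. Li, and Q. Li, Inverse approximation theory for nonlinear recurrent neural networks, arXiv:2305.19190.
\bibitem{Wiener} N. Wiener, \emph{Nonlinear Problems in Random Theory}, MIT Press, 1958.
\bibitem{Zames} G. Zames, On the metric complexity of causal linear systems: $\eps$-entropy and $\eps$-dimension for continuous time, \emph{IEEE Trans. Automat. Control} 24 (1979).
\end{thebibliography}
\end{document}
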